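# Tracking a Dynamic Stimulus from Poisson Spike Trains: One Tuning Width Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensory neurons differ in the widths of their tuning functions, and this diversity is often thought to improve the code. Studies of optimal widths for dynamic stimuli have nevertheless given all neurons the same width. Here we ask whether a mixture of widths can do better. For an Ornstein-Uhlenbeck stimulus observed by a dense population of Poisson neurons with Gaussian tuning, we prove that it cannot. Among all distributions of widths, the equilibrium filtering error has a unique minimizer, and this minimizer is a single width. The result is exact at every firing rate, holds under a cap on the population rate, and extends to populations that follow any preset schedule. We also prove that the optimal width is monotone in the peak rate, correlation time and variance, that it obeys a cube-root law at high rates, and that it always exceeds the width that maximizes the information rate. For a jumping stimulus with the same variance and autocorrelation, mixtures win by an unbounded factor.

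## 1. Introduction

A sensory population faces a tradeoff. Broadly tuned neurons fire often but say little with each spike, while sharply tuned neurons are precise but rarely active. Susemihl, Meir and Opper [1,2] studied this tradeoff for a stimulus that changes while it is being decoded. They reduced the error of the Bayesian filter to the mean of a jump process, and used simulations and a mean-field approximation to locate a finite optimal width. Closed expressions for the error are known for static stimuli [3,4].

In these studies all neurons of a population share one width. Our question is whether the tradeoff has to be resolved in this way. Could a population with the same resources track the stimulus better by combining broad and sharp neurons?

There are reasons to expect so. Variability of the widths increases the Fisher information [5]. In the dynamic problem, moreover, the posterior variance fluctuates strongly [1], so broad neurons might serve after long silences and sharp ones after bursts. Jensen's inequality does not decide the matter. The benefit of a spike is concave in its precision, but so is its cost: at fixed peak rate, the number of neurons needed to produce it grows as the square root of the precision.

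We answer the question for the Ornstein-Uhlenbeck (OU) process. The Laplace transform of the posterior precision obeys a linear differential equation. From it we derive an exact identity that compares a homogeneous population with any other, through a single weight function. This weight turns out to have only one peak, which forces the optimal population to be homogeneous.

The main contribution is thus an exact solution of the encoder design problem over all distributions of widths. The same weight gives the dependence of the optimal width on the stimulus statistics. We do not settle the question for the smoother Matérn stimuli also considered in [1].

### 1.1. Structure of the Paper

Section 2 sets up the filter and derives the comparison identity. Section 3 determines the optimal population, treats schedules, ecological trends and information-optimal codes, and gives a stimulus for which the answer is reversed. Section 4 discusses the scope of the results. Three properties of the weight function are proved in the appendices.

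## 2. Filtering with a Heterogeneous Population

The stimulus is the stationary process $dx=-\gamma x\,dt+\eta\,dW$, with $\gamma,\eta>0$ and variance $\sigma^2=\eta^2/2\gamma$. A neuron with preferred stimulus $\theta$ and width $\alpha$ fires at the Poisson rate $\phi\exp(-(x-\theta)^2/2\alpha^2)$. We work in the dense limit of [1], where the preferred stimuli cover the line uniformly with density $1/\Delta\theta$.

A *population* is a measure $\nu$ on $(0,\infty)$, giving the fraction of neurons of each width. The homogeneous populations are the point masses $\delta_\alpha$. The total firing rate, which we always take to be finite, is
$$\lambda(\nu)=\kappa\int\alpha\,\nu(d\alpha),\qquad \kappa=\sqrt{2\pi}\,\phi/\Delta\theta .$$
Given a cap $\bar\lambda\in(0,\infty]$, we call $\nu$ *admissible* if its mass is at most one and $\lambda(\nu)\le\bar\lambda$. Unequal peak rates are included, by counting each neuron in proportion to its peak rate.

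The times and widths of the spikes form a Poisson process of intensity $\kappa\alpha\,\nu(d\alpha)\,dt$, independent of the stimulus. The preferred stimulus of a spiking neuron equals $x(t)$ plus Gaussian noise of variance $\alpha^2$. The posterior is therefore Gaussian [6,1], and its variance obeys
$$\dot s=\eta^2-2\gamma s\ \ \text{between spikes},\qquad s^{-1}\mapsto s^{-1}+\alpha^{-2}\ \ \text{at a spike}.\tag{1}$$
Both maps are increasing and preserve $(0,\sigma^2]$. The flow contracts distances and the jumps do not expand them. Hence there is a unique equilibrium law, to which $s(t)$ decreases stochastically from $s(0)=\sigma^2$. The minimal mean squared error (MMSE) is the equilibrium average $\varepsilon(\nu)=\langle s\rangle$.

### 2.1. The Equilibrium Error

Let $F_t(p)=\langle e^{-p/s(t)}\rangle$, and let primes denote derivatives in $p>0$. Applying the generator of (1) to $e^{-p/s}$ gives
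$$\partial_tF_t=\eta^2p\,(F_t''+bF_t'-VF_t),\qquad b=\frac1{\sigma^2},\qquad V(p)=\frac{\kappa}{\eta^2p}\int\alpha\,(1-e^{-p/\alpha^2})\,\nu(d\alpha).\tag{2}$$
In equilibrium, since $s=\int_0^\infty e^{-p/s}dp$,
$$F''+bF'=VF,\qquad F(0)=1,\quad F(\infty)=0,\qquad \varepsilon(\nu)=\int_0^\infty F\,dp.\tag{3}$$
This gives the MMSE without any moment closure. The transform is a known device: $\eta^2/s-\gamma$ is the Riccati variable of the Frisch-Lloyd model of a disordered line [7], and (3) is the standard equation for its transform (see [8], section 2.3).

For a homogeneous population $\delta_\alpha$ we measure the stimulus in units of $\alpha$. Two parameters remain:
$$b=\frac{\alpha^2}{\sigma^2},\qquad \ell=\frac{\kappa\alpha^3}{\eta^2},\qquad V(p)=\ell\,\frac{1-e^{-p}}p.\tag{4}$$
From now on $F$ and $V$ refer to this population. Put $r=-F'/F$. Under the equilibrium law reweighted by $e^{-p/s}$, the precision $1/s$ has mean $r$ and variance $-r'$. Thus $r$ decreases, and
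$$r'=r(r-b)-V,\qquad b<r\le b+\sqrt\ell.\tag{5}$$
The upper bound follows from $r(r-b)\le V\le\ell$.

### 2.2. The Value of a Tuning Width

Define
$$T(p)=\int_p^\infty F,\qquad K(q,p)=e^{-\int_q^p(2r-b)},\qquad H(p)=\int_0^pT(q)K(q,p)\,dq.\tag{6}$$
Then $H'=T-(2r-b)H$. By (5), $T\le e^{-bp}/b$ and $H\le pe^{-bp}/b$. For a positive integrable weight $w$, write
$$N_w(v)=\int_0^\infty\frac{1-e^{-pv}}p\,w(p)\,dp,\qquad M_w(a)=aN_w(a^{-2}),\qquad Q[w]=\frac{N_w'(1)}{N_w(1)}.$$
Note that $M_w'(1)=N_w(1)(1-2Q[w])$.

Let $\tilde\nu$ be any population, expressed in the same units, with functions $\tilde F$, $\tilde V$ and $\tilde r$. By (3), $\chi=\log(\tilde F/F)$ satisfies
$$\chi''+\chi'^2-(2r-b)\chi'=\tilde V-V,\tag{7}$$
and therefore
$$(H\chi'-T\chi)'=F\chi+H(\tilde V-V)-H\chi'^2.\tag{8}$$
We integrate over $(0,\infty)$. The boundary term at infinity vanishes because $\chi'=r-\tilde r$ is bounded there. The one at zero vanishes because convexity of $\log\tilde F$ gives $0\le p\tilde r\le-\log\tilde F\to0$. Since $\int H\tilde V=\ell\int M_H\,d\tilde\nu$, we obtain the comparison identity
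$$\varepsilon(\tilde\nu)-\varepsilon(\delta_1)=\ell\Big(M_H(1)-\int M_H\,d\tilde\nu\Big)+\int_0^\infty\big[F(e^\chi-1-\chi)+H\chi'^2\big]dp.\tag{9}$$
The last integral is nonnegative. So $\ell M_H(a)$ bounds the value of a neuron of width $a$, however large the change in the population.

Our functions are continuously differentiable in $(b,\ell)$, as shown in Appendix A. For $\tilde\nu=\delta_a$, the last integral in (9) is minimal at $a=1$, so
$$\frac{d\varepsilon(\delta_a)}{da}\Big|_{a=1}=\ell M_H(1)\,(2Q[H]-1).\tag{10}$$

We will show in the appendices that, for all $b,\ell>0$, the weight $H$ has the following properties.

- **(H1)** $1-(b+\tfrac32\sqrt\ell)\,p\le pH'/H<1-bp$.
- **(H2)** $\sqrt p\,H$ increases strictly from zero and then decreases strictly to zero.
- **(H3)** For each $p>0$, the partial derivatives of $pH'/H$ in $b$ and in $\ell$ are strictly negative.

To use them, observe that $Q[w]$ is the mean of the decreasing function $p/(e^p-1)$ under the density proportional to $(1-e^{-p})w/p$. Multiplying $w$ by a strictly decreasing function therefore strictly increases $Q[w]$. Since $Q[pe^{-\beta p}]=\beta/(1+\beta)$, property (H1) gives
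$$Q[H]>\tfrac12\ \text{ if } b\ge1,\qquad Q[H]<\tfrac12\ \text{ if } b+\tfrac32\sqrt\ell<1.\tag{11}$$

## 3. Optimal Distribution of Tuning Widths

We can now answer our question.

**Result 1.** *There is a width $\alpha^*\in(0,\sigma)$ such that $\varepsilon(\delta_\alpha)$ has a negative derivative for $\alpha<\alpha^*$ and a positive derivative for $\alpha>\alpha^*$. For every cap $\bar\lambda$, the unique admissible population of least MMSE is $\delta_{\hat\alpha}$, where $\hat\alpha=\min(\alpha^*,\bar\lambda/\kappa)$.*

We first show that if a continuous weight $w$ has the shape (H2) and $Q[w]\le\frac12$, then $M_w$ lies below its tangent at $1$:
$$M_w(a)<2N_w'(1)+M_w'(1)\,a\qquad\text{for all }a\ne1.\tag{12}$$
Let $\Phi(v)=N_w(v)-2N_w'(1)\sqrt v$. Then $\Phi(0)=0$, $\Phi(1)=M_w'(1)\ge0$ and $\Phi'(1)=0$. With $C=N_w'(1)/\sqrt\pi$,
$$\Phi'(v)=\int_0^\infty e^{-pv}p^{-1/2}\,(\sqrt p\,w-C)\,dp .$$
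The bracket takes positive values, since $\Phi'(1)=0$. By (H2) it is positive exactly on an interval $(p_1,p_2)$ with $0<p_1<p_2<\infty$. The operator $(\partial_v+p_1)(\partial_v+p_2)$ multiplies the integrand by $(p-p_1)(p-p_2)$, and so makes the integral strictly negative. Two applications of Rolle's theorem show that $\Phi'$ has at most two zeros, counted with multiplicity.

Now $\Phi'<0$ near $v=0$, while $\Phi(1)\ge0$. Hence $\Phi$ has a local minimum at some $v_0\in(0,1)$, and the zeros of $\Phi'$ are $v_0$ and $1$, both simple. So $\Phi$ falls on $(0,v_0)$, rises on $(v_0,1)$ and falls afterwards. This gives $\Phi(v)<\Phi(1)$ for all positive $v\neq1$. Setting $v=a^{-2}$ and multiplying by $a$ proves (12).

By (11) and continuity, $Q[H]=\frac12$ at some width $\alpha^*<\sigma$. At any such width $M_H'(1)=0$. Then (12) and (9) show that this homogeneous population is strictly better than every other population of mass at most one. There can be only one such width, and (10) and (11) give the signs of the derivative. This also proves the result when $\hat\alpha=\alpha^*$.

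If $\hat\alpha<\alpha^*$, take $\hat\alpha$ as the unit. Then $M_H'(1)>0$, and the cap reads $\int a\,\tilde\nu(da)\le1$. Integrating (12) yields
$$\int M_H\,d\tilde\nu\le2N_H'(1)+M_H'(1)=M_H(1),\tag{13}$$
with equality only for $\tilde\nu=\delta_1$. The identity (9) completes the proof of Result 1.

The error in predicting a time $t$ ahead is $\sigma^2(1-e^{-2\gamma t})+e^{-2\gamma t}\varepsilon$. The same population is therefore optimal for every prediction horizon.

### 3.1. Time-Dependent Populations

One might instead alternate between widths, or concentrate the spikes into bursts. Let $\nu_t$, $0\le t\le t_1$, be a measurable schedule fixed in advance, with $\lambda(\nu_t)$ bounded. We require only that its time average $\bar\nu$ be admissible, so the gain may oscillate. Starting from $s(0)=\sigma^2$, we claim that
$$\frac1{t_1}\int_0^{t_1}\langle s(t)\rangle\,dt\ge\varepsilon(\delta_{\hat\alpha}).\tag{14}$$

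Take $\hat\alpha$ as the unit and put $\chi_t=\log(F_t/F)$. By (2), $\chi_t$ obeys (7) with the extra term $\partial_t\chi_t/(\eta^2p)$ on the right. This term has a nonpositive time average, because $F_{t_1}\le e^{-bp}=F_0$. Dropping $\chi_t'^2$, averaging over time and proceeding as in (8), we find
$$(H\bar\chi'-T\bar\chi)'\le F\bar\chi+H(\bar V-V).$$
Let $\Lambda$ be the expected number of spikes up to $t_1$. The event of no spikes gives
$$0\le-pF_t'/F_t\le-\log F_t\le\Lambda+bp,$$
so the boundary terms vanish by dominated convergence. Integrating and using (13), we get $\int F\bar\chi\ge0$. Finally,
$$\langle s(t)\rangle-\varepsilon(\delta_1)=\int F(e^{\chi_t}-1)\ge\int F\chi_t,$$
and averaging this over time proves (14).

### 3.2. Ecological Analysis of the Optimal Width

The optimal width is the root of $Q[H]=\frac12$, and (H3) tells us how this root moves.

**Result 2.** *Regard $\alpha^*$ as a function of $\phi$, $\gamma$ and $\sigma$. There is a number $\zeta\in(0,\frac13)$, depending only on $\kappa\sigma/\gamma$, such that*
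$$\frac{\partial\log\alpha^*}{\partial\log\phi}=-\zeta,\qquad\frac{\partial\log\alpha^*}{\partial\log\gamma}=\zeta,\qquad\frac{\partial\log\alpha^*}{\partial\log\sigma}=1-\zeta.\tag{15}$$
*As $\kappa\sigma/\gamma\to0$, $\alpha^*/\sigma\to1$. As $\kappa\sigma/\gamma\to\infty$, $\alpha^*\sim(\ell_\infty\eta^2/\kappa)^{1/3}$ for a universal constant $\ell_\infty\in[\frac49,\infty)$.*

The derivative of $Q[H]$ in either parameter is the covariance of $p/(e^p-1)$ with the corresponding derivative of $\log H$. By (H3), both functions decrease strictly in $p$. Hence $Q_1=b\,\partial_bQ[H]$ and $Q_2=\ell\,\partial_\ell Q[H]$ are positive. We differentiate $Q[H]=\frac12$ implicitly, with $b=\alpha^2/\sigma^2$ and $\ell=\kappa\alpha^3/2\gamma\sigma^2$. This gives (15) with $\zeta=Q_2/(2Q_1+3Q_2)$.

At the optimum we have $\ell=(\kappa\sigma/2\gamma)\,b^{3/2}$, and (11) gives $b<1\le b+\frac32\sqrt\ell$. The first limit follows. Since $\zeta<\frac13$, the optimal $\ell$ increases with $\kappa\sigma/\gamma$. It is bounded, as shown at the end of Appendix A. It therefore converges to some $\ell_\infty$, and $b\to0$, which forces $\ell_\infty\ge\frac49$.

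Faster or more variable stimuli thus call for broader tuning, and higher peak rates call for sharper tuning. The dependence on the peak rate is weak: multiplying $\phi$ by eight never halves the optimal width.

### 3.3. Information-Optimal Codes

Let $\mathcal I(\nu)$ be the long-run mutual information per unit time between the stimulus path and the spikes.

**Result 3.** *There is a width $\alpha_I$, with $0<\alpha_I<\alpha^*$, such that the unique admissible population maximizing $\mathcal I$ is homogeneous with width $\min(\alpha_I,\bar\lambda/\kappa)$.*

By the chain rule, each spike contributes $\frac12\log(1+s/\alpha^2)$ to the information. This is half of the drop that it causes in $\log s$. Between spikes, $\log s$ grows at the rate $\eta^2/s-2\gamma$. The information up to time $t$ is therefore
$$\tfrac12\int_0^t\langle\eta^2/s-2\gamma\rangle\,dt'+\tfrac12\langle\log(\sigma^2/s(t))\rangle .$$
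The equilibrium value of $\langle1/s\rangle$ is finite, by (16) below, so the last term is bounded and
$$\mathcal I=\tfrac12\eta^2\langle1/s\rangle-\gamma .$$

Put $H_0(p)=K(0,p)$. By (7), $(H_0\chi')'=H_0(\tilde V-V-\chi'^2)$. Integrating from $p$ to infinity and letting $p\to0$ gives
$$\tilde r(0)-r(0)\le\ell\Big(\int M_{H_0}\,d\tilde\nu-M_{H_0}(1)\Big).\tag{16}$$
Here $r(0)$ and $\tilde r(0)$ are the two values of $\langle1/s\rangle$. By (A.2) below, $p(2r-b)$ increases strictly from zero to infinity, so $H_0$ has the shape (H2).

The ratio $H/H_0=\int_0^pT/H_0$ increases strictly. Hence $Q[H_0]>Q[H]=\frac12$ at $\alpha=\alpha^*$. On the other hand, with $\beta=b+2\sqrt\ell$, (5) gives
$$Q[H_0]\le Q[e^{-\beta p}]=\frac1{(1+\beta)\log(1+1/\beta)},$$
which tends to zero with $\alpha$. So $Q[H_0]=\frac12$ at some $\alpha_I<\alpha^*$. The proof of Result 1 now applies, with (16) in place of (9).

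### 3.4. A Stimulus for Which Diversity Pays

Result 1 does not follow from the second-order statistics of the stimulus. Consider a stimulus that is redrawn from $\mathcal N(0,1)$ at the events of a unit-rate Poisson process and is constant in between. The decoder is told the times of these events, as it might be for eye movements. The marginal law and the autocorrelation are those of the OU process with $\sigma=\gamma=1$.

The time since the last event is exponential, so
$$\varepsilon(\nu)=\int_0^\infty\frac{e^{-p}\,dp}{1+\Psi(p)},\qquad\Psi(p)=\kappa\int\alpha\,(1-e^{-p/\alpha^2})\,\nu(d\alpha).$$
For the mixture $\nu(d\alpha)=\frac12\alpha^{-1/2}d\alpha$ on $(0,1)$, the widths below $\sqrt p$ already give $\Psi\ge\frac\kappa5\min(1,p)^{3/4}$. Hence $\varepsilon\le25/\kappa$.

For a single width, $\Psi\le\kappa\min(\alpha,p/\alpha)$, so
$$\varepsilon(\delta_\alpha)\ge\max\Big\{\frac1{1+\kappa\alpha},\ \frac{\alpha}{e\kappa}\log\Big(1+\frac\kappa\alpha\Big)\Big\}.$$
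The first term decreases in $\alpha$ and the second increases. At $\alpha=(\log\kappa)^{-1/2}$ both are of order $\sqrt{\log\kappa}/\kappa$. Without a cap on the rate, the mixture thus beats every single width by a factor that diverges with $\kappa$.

### 3.5. Comparison to Previous Research

The closest work is [1,2]. There the equilibrium density of $s$ is found in closed form on one interval, and the optimal width is located numerically. The trends in (15) were observed in [1] for the second-order process, and in [3] for static stimuli, with the decoding time in the role of $1/\gamma$. Result 2 proves them for the OU process. The form of $\hat\alpha$ parallels the static rule in [4], where only homogeneous populations compete.

Filters for heterogeneous populations are derived in [9], which optimizes the spread of the preferred stimuli numerically. In [10] the widths vary across stimulus space. Here, by contrast, several widths may cover the same stimulus.

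Certifying a design through the value of its support points is the idea behind the Kiefer-Wolfowitz theorem [11], which was developed for Poisson intensities in [12]. The counting of zeros in the proof of (12) is the classical variation-diminishing property of the Laplace kernel [13]. To our knowledge, the properties (H1)-(H3) and the optimality results that they imply are new.

## 4. Discussion

For an OU stimulus, nothing is lost by giving all neurons one width. The fluctuations of the posterior variance, however strong, are never enough to make a second width worthwhile. If this model describes a sensory population, diversity of widths at the same preferred stimulus cannot be explained by tracking accuracy or by information rate. Section 3.4 points to one alternative explanation, the need to locate the stimulus afresh after abrupt changes.

Our results concern the dense limit and encoders that do not respond to past spikes. Widths adapted through feedback, as studied for static stimuli in [3], are not covered by (14). The proof also relies on the posterior precision being a scalar Markov process. Whether a single width remains exactly optimal for the Matérn stimuli of order two and higher is left open.

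## References

1. Susemihl A, Meir R and Opper M 2013 Dynamic state estimation based on Poisson spike trains: towards a theory of optimal encoding. *J. Stat. Mech.* P03009; arXiv:1209.5559.
2. Susemihl A, Meir R and Opper M 2011 Analytical results for the error in filtering of Gaussian processes. *Adv. Neural Inf. Process. Syst.* **24**.
3. Yaeli S and Meir R 2010 MSE-based analysis of optimal tuning functions predicts phenomena observed in sensory neurons. arXiv:1002.2251.
4. Harel Y and Meir R 2019 Optimal multivariate tuning with neuron-level and population-level energy constraints. arXiv:1911.12656.
5. Wilke S D and Eurich C W 2002 Representational accuracy of stochastic neural populations. *Neural Comput.* **14** 155.
6. Rhodes I B and Snyder D L 1977 Estimation and control performance for space-time point-process observations. *IEEE Trans. Autom. Control* **22** 338.
7. Frisch H L and Lloyd S P 1960 Electron levels in a one-dimensional random lattice. *Phys. Rev.* **120** 1175.
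8. Grabsch A, Texier C and Tourigny Y 2013 One-dimensional disordered quantum mechanics and Sinai diffusion with random absorbers. arXiv:1310.6519.
9. Harel Y, Meir R and Opper M 2016 Optimal encoding and decoding for point process observations: an approximate closed-form filter. arXiv:1609.03519.
10. Ganguli D and Simoncelli E P 2014 Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Comput.* **26** 2103.
11. Kiefer J and Wolfowitz J 1960 The equivalence of two extremum problems. *Can. J. Math.* **12** 363.
12. Molchanov I and Zuyev S 2000 Variational analysis of functionals of Poisson processes. *Math. Oper. Res.* **25** 485.
13. Karlin S 1968 *Total Positivity* vol I (Stanford University Press).

## Appendix A. Bounds for the Homogeneous Population

Write $D=p\,d/dp$ and
$$c=bp,\qquad y=pr,\qquad u=y-c,\qquad S=y+u,\qquad U=p^2V,$$
$$k=F/T,\qquad\tau=pk,\qquad\xi=y-\tau,$$
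$$A=pT/H,\qquad h=DH/H=A-S,\qquad g=h+y=A-u.$$
Here $0<u<y$. Since $F(p)=\int_p^\infty rF$, we have $b<k\le r$, and so $k'=k(k-r)\le0$. From (5) and (6),
$$DS=S+2uy-2U,\qquad DA=A(1-\tau-h)=A(1-g+\xi).\tag{A.1}$$

**Growth of $S$ and $y$.** We claim that
$$DS\ge S/2,\qquad Dy\ge y/2.\tag{A.2}$$
Put $Y=c^2/2+2U$ and $E=DS-S/2=S/2+S^2/2-Y$. As $pV$ increases, $DY\ge Y$. Therefore
$$DE\le(\tfrac12+S)(E+S/2)-Y=(\tfrac32+S)E-S/4 .$$
If $E(p_0)<0$, then $E\le E(p_0)(p/p_0)^{3/2}$ for all $p\ge p_0$. Since $S=O(p)$, this forces $S'=(E+S/2)/p\to-\infty$, contradicting $S>0$. The second claim follows from $Dy=(DS+c)/2$.

Consequently $y(pv)\ge y(p)\sqrt v$ for $v\ge1$, and
$$\frac1\tau=\int_1^\infty\frac{F(pv)}{F(p)}\,dv\le\int_1^\infty e^{-2y(\sqrt v-1)}dv=\frac1y+\frac1{2y^2}.$$
That is,
$$\tau\ge\frac{2y^2}{2y+1},\qquad0\le\xi<\tfrac12.\tag{A.3}$$

**An integral identity.** By (3), the function $(1+u)F-(b+pV)T$ has derivative $-\ell e^{-p}T$, and it vanishes at infinity. Hence
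$$J:=(1+u)\tau-c-U=p\ell\int_p^\infty e^{-q}\,e^{-\int_p^qk}\,dq>0.\tag{A.4}$$

**Bounds on $g$.** From (6),
$$\frac1A=\frac1p\int_0^p e^{-\int_q^p(2r-b-k)}\,dq.\tag{A.5}$$
On $[0,p]$ we have $2r-b-k\ge r(p)-b$. So $A\ge u/(1-e^{-u})\ge1$, which is a lower bound on $g=A-u$.

Next, (5) gives $Du=u+uy-U=J+(1+u)\xi$. With (A.1) this yields
$$Dg=(1-g)(A-\xi)-J .$$
Thus $g$ decreases wherever it exceeds one. As $g(0+)=1$, it never exceeds one. Altogether,
$$\frac u{e^u-1}\le g\le1.\tag{A.6}$$
Property (H1) follows from $h=g-c-u$, $u/(e^u-1)\ge1-u/2$ and $0<u\le p\sqrt\ell$.

**Differentiability.** Subtract equation (5) for two sets of parameters. The difference of the two solutions is bounded, so
$$(r_1-r_2)(p)=\int_p^\infty\big[(b_1-b_2)r_2+V_1-V_2\big](q)\;e^{-\int_p^q(r_1+r_2-b_1)}\,dq .$$
It follows that $r$ is locally Lipschitz in $(b,\ell)$, uniformly in $p$. Dominated convergence then shows that it is continuously differentiable, with
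$$\partial_br=\int_p^\infty r(q)K(p,q)\,dq,\qquad\ell\,\partial_\ell r=\int_p^\infty V(q)K(p,q)\,dq.\tag{A.7}$$
These derivatives are bounded in $p$. Exponential decay therefore permits differentiation under all the integrals that we use.

**The optimal $\ell$ is bounded.** In the original units, $\varepsilon(\delta_\alpha)=\alpha^2/k(0)$. Dividing (A.4) by $p$ and letting $p\to0$ gives $k(0)\ge b+\ell/(1+k(0))$, which is the mean-field equation of [1] as an inequality. At $\ell=2$ it implies $k(0)\ge1$, so the optimal error is at most $(2\eta^2/\kappa)^{2/3}$. At the optimum, $k(0)\le r(0)\le1+\sqrt\ell$. Hence the optimal $\ell$ satisfies $\ell^{2/3}\le2^{2/3}(1+\sqrt\ell)$, and it is bounded.

## Appendix B. Unimodality of the Weight

We prove (H2). By (H1), $h$ runs from $1$ to $-\infty$. It suffices to show that $Dh<0$ wherever $h=-\frac12$, since $h$ then crosses this level exactly once. At such a point, (A.1) and (A.6) give
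$$A=S-\tfrac12,\qquad y=g+\tfrac12\le\tfrac32,\qquad Dh=A(\tfrac32-\tau)-DS.$$

**Case $y\ge\frac54$.** By (A.2), $Dh\le A(1-\tau)-\frac14$. By (A.3),
$$1-\tau\le\frac{1+2y-2y^2}{2y+1}\le\frac{3}{8(2y+1)}.$$
Also $0<A\le2y-\frac12\le\frac58(2y+1)$. Thus $Dh\le\frac{15}{64}-\frac14<0$.

**Case $y\le\frac54$.** Let $G=H/F$. From (5) and (6),
$$G''=bG'+VG-1,\qquad G(0)=0,\qquad DG/G=g,\qquad p^2/G=A\tau.$$
By (A.6), $G$ increases and $G/p$ does not increase. Since $V$ decreases,
$$pG'-G=\int_0^pq\,G''(q)\,dq\ge\tfrac13UG-\tfrac12p^2.$$
Dividing by $G$ gives $A\tau\ge2(1-g)+\frac23U$. We insert $2(1-g)=3-2y$ and $2U=S+2uy-DS$, and then use (A.2):
$$Dh\le\tfrac76S+2y-\tfrac{15}4-\tfrac23uy-\tfrac23DS\le\tfrac{17}6y-\tfrac{15}4+u\big(\tfrac56-\tfrac23y\big).$$
The last bracket is nonnegative, and $u<y$. Therefore
$$Dh\le\tfrac{11}3y-\tfrac23y^2-\tfrac{15}4\le-\tfrac5{24}.$$

## Appendix C. Dependence of the Weight on the Parameters

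We prove (H3). Let $\partial$ stand for either $\partial_b$ or $\ell\,\partial_\ell$, and put $Z=-\partial h/A$. Applying $\partial$ to $D\log A=1-\tau-h$, with $\partial A=\partial S+\partial h$, gives
$$A\,(DZ+AZ)=R,\qquad R:=D\,\partial S-(1-g+\xi)\,\partial S+A\,\partial\tau.\tag{C.1}$$
Differentiating $1/k=\int_p^\infty e^{-\int_p^qr}dq$ gives
$$\partial k=\frac{k(p)}{T(p)}\int_p^\infty T\,\partial r\,dq.\tag{C.2}$$
By (A.5), $Z(0+)=0$. If $R>0$ everywhere, then $Z$ increases strictly wherever $Z\le0$, and so $Z>0$ for all $p>0$. It remains to prove that $R>0$.

**The derivative in $b$.** Since $\int_p^\infty(2r-b)K(p,q)\,dq=1$, equation (A.7) gives
$$2\,\partial r-1=b\int_p^\infty K(p,q)\,dq\in(0,1).$$
This quantity increases with $p$, because $r$ decreases. Hence $\partial S=p(2\,\partial r-1)$ satisfies $0<\partial S<p$ and $D\,\partial S\ge\partial S$.

In (C.2) we have $\partial r\ge\frac12$ and $k(p)T(q)\ge F(q)$, so $\partial\tau\ge p/2$. Using $g>0$, $\xi<\frac12$ and $A\ge1$, we find
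$$R\ge(g-\xi)\,\partial S+Ap/2>0.$$

**The derivative in $\ell$.** Put $\omega=p\,\partial r>0$. Then $\partial u=\omega$, $\partial S=2\omega$ and $D\omega=(1+S)\omega-U$. We need three estimates.

*(i) $D\omega\ge0$.* For $v\ge1$ we have $V(pv)\ge V(p)/v\ge V(p)e^{-(v-1)}$ and $K(p,pv)\ge e^{-S(v-1)}$. So (A.7) gives $\omega\ge U/(1+S)$.

*(ii) $e^{-p}/k$ is nonincreasing.* This is equivalent to $k\ge r-1$. Let $m=-r'/r=V/r-r+b$. By (A.2), $m\le1/(2p)$. Since $V=\ell\int_0^1e^{-pv}dv$, we have $V'\ge-V/2$, and so
$$m'=\frac{V'+Vm}r+rm\ge\frac Vr\,(m-\tfrac12).$$
If $m$ ever exceeded $\frac12$ it would stay above $\frac12$, contradicting $m\le1/(2p)$. Thus $m\le\min(\frac12,\frac1{2p})\le1/(1+p)$, which gives $r(p+v)\ge r(p)/(1+v)$. Where $r>1$, it follows that
$$\frac1k\le\int_0^\infty(1+v)^{-r}dv=\frac1{r-1}.$$
Where $r\le1$ there is nothing to prove.

*(iii) $\partial J\ge0$.* Write $z=\int_p^qk$. Differentiating the two expressions for $J$ in (A.4) gives
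$$(1+u)\,\partial\tau+\omega\tau-U=\partial J=p\ell\int_p^\infty e^{-q}e^{-z}\Big(1-\int_p^q\partial k\Big)dq.\tag{C.3}$$
By (C.2), $\partial k>0$, so $\partial J\le J$. Then $(1+u)\,\partial\tau\le J+U\le(1+u)\tau$, that is, $\partial k\le k$ everywhere. Substituting this back and changing variables,
$$\partial J\ge p\ell\int_0^\infty\frac{e^{-q}}{k(q)}\,e^{-z}(1-z)\,dz\ge0.$$
The last step holds because $e^{-z}(1-z)$ has integral zero and changes sign once, from positive to negative, while the first factor is nonincreasing by (ii).

From (iii) and (C.3),
$$(1+u)\,\partial\tau\ge U-\omega\tau=(1+u+\xi)\,\omega-D\omega.$$
Let $\rho=A/(1+u)$, which is at most one by (A.6). Substituting into (C.1) and using (i),
$$R\ge(2-\rho)\,D\omega+\omega\big[u+3g-2-(2-\rho)\xi\big]\ge\omega\big[u+3g-2-(2-\rho)\xi\big].\tag{C.4}$$

We claim that $u/(e^u-1)>\frac89-\frac u3$ for all $u>0$. This is trivial for $u\ge\frac83$, and is otherwise equivalent to $8+6u>(8-3u)e^u$. The Taylor coefficients of the right side are $(8-3n)/n!$, which are negative for $n\ge3$. Using $u^2\ge2u-1$ and $u^3\ge3u-2$, the difference of the two sides is at least
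$$u\big(1-u+\tfrac16u^2+\tfrac16u^3\big)\ge u\big(\tfrac12-\tfrac u6\big)>0.$$

By (A.6), therefore, $g>\frac89-\frac u3$. This gives $u+3g-2>\frac23$ and $\rho>\frac23$. With $\xi<\frac12$ we have $(2-\rho)\xi<\frac23$. The bracket in (C.4) is thus positive, so $R>0$ and (H3) is proved.
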